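# A sharp deflection threshold for the variable target value method

Claude

*Autonomous unpublished manuscript*

## Abstract

The variable target value method (VTVM) of Sherali, Choi and Tuncbilek may use targets below the optimal value, and a deflected direction carries their effect into later iterations. This paper asks which deflection strategies recover. For scale-invariant strategies depending continuously on the angle between the subgradient $g$ and the previous direction, VTVM without restarts attains its tolerance on every problem if and only if the new direction $d$ always satisfies $-g^Td\ge\|g\|^2/2$. The average direction strategy (ADS) fails this test, so the published convergence theorem needs a further hypothesis. Strategies that pass the test need order $\varepsilon^{-2}$ iterations in the worst case, even in the plane and with the exact target. In contrast, on unconstrained problems with bounded level sets, VTVM with ADS, a constant step-length parameter below one, and finitely many suitably placed restarts reaches accuracy $2\varepsilon$ in $O(\varepsilon^{-1}\ln^2(1/\varepsilon))$ iterations in the plane. For the maximum of two smooth convex functions in any dimension, the corresponding bound is $O(\varepsilon^{-3/2}\ln^2(1/\varepsilon))$.

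*Keywords:* Nondifferentiable optimization; Deflected subgradient directions; Average direction strategy; Variable target value method; Iteration complexity

## 1. Introduction

We study the problem

$$\text{NDO: Minimize }\{f(x):x\in X\},$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $X$ is closed and convex. We suppose that the minimum $f^*$ is attained at a point $x^*$ and, except where stated otherwise, that the subgradients of $f$ on $X$ are bounded.

Given $x_k\in X$, with value $f_k$ and subgradient $g_k$, a deflected subgradient method computes

$$d_k=-g_k+\psi_kd_{k-1},\qquad x_{k+1}=P_X[x_k+\lambda_kd_k],\tag{1}$$

where $d_0=0$, $\psi_k\ge0$, and $P_X$ is the projection onto $X$. Two well-known choices of $\psi_k$ are the modified gradient technique (MGT) of Camerini et al. [2] and the average direction strategy (ADS) of Sherali and Ulular [11]. Following Polyak [9], the step-length is computed from a target value $w_k<f_k$:

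$$\lambda_k=\beta_k\frac{f_k-w_k}{\|d_k\|^2},\qquad 0<\underline\beta\le\beta_k\le1.\tag{2}$$

Algorithm VTVM of Sherali et al. [10] adjusts $w_k$ without knowledge of $f^*$. Theorem 1 of [10] asserts that the best objective values converge to within a prescribed $\varepsilon>0$ of $f^*$ whenever the directions remain bounded. Its proof rests on the inequality

$$d_{k-1}^T(x^*-x_k)\ge0,\tag{3}$$

which goes back to [2]. This is proved by induction from $d_0=0$, and the inductive step needs $w_k\ge f^*$. In the proof of the theorem, however, the targets are known to exceed $f^*$ only from some iteration on, and (3) may have been lost by then. We therefore ask: *which deflection strategies recover by themselves from a target that was too low, and what does this ability cost?*

Earlier work gives sufficient conditions for convergence. Goffin and Kiwiel [5] treat variable targets without deflection, and Lim and Sherali [7] analyze later variable target frameworks with several particular strategies. D'Antonio and Frangioni [4] use convex combinations of subgradients, and bound the step-length parameter by the weight of the newest one. As for speed, comparisons with the pure subgradient direction are made in [1,2], and efficiency estimates of order $\varepsilon^{-2}$ are given by Kiwiel [6]. We know of no earlier bound of smaller order for ADS.

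For the continuous angle rules defined in Section 2, which include MGT and ADS, we show that VTVM without restarts converges on every problem if and only if the rule guarantees

$$-g_k^Td_k\ge\tfrac12\|g_k\|^2.\tag{4}$$

In particular, Theorem 1 of [10] is false as stated. We then show that every such rule satisfying (4) needs order $\varepsilon^{-2}$ iterations on some unconstrained problem in the plane, even with $w_k=f^*$. In the same setting, ADS needs only $O(\varepsilon^{-1}\ln(1/\varepsilon))$. Thus an angle rule can improve the worst-case order in the plane only if it can also make VTVM diverge, and ADS does both. Finally, we give a restarting rule under which VTVM keeps the speed of ADS up to a logarithmic factor.

These bounds concern the scheme (1)–(2). Methods that store separate cuts can do better, both in fixed dimension [8] and on piecewise smooth functions [12].

Section 2 states the algorithm. Section 3 characterizes its convergence, Section 4 proves the complexity bounds, and Section 5 gives a numerical example.

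## 2. The algorithm and the deflection rules

We state VTVM as it is analyzed in [10], with no iteration limit and a zero tolerance on norms, and we supply no lower bound on $f^*$. If $g_k=0$, then $x_k$ is optimal, so we disregard this case. If (1) gives $d_k=0$, then $\psi_k$ is replaced by $0$.

**Notation:**

- For an iteration $k$: $z_k=\min_{j\le k}f_j$ is the incumbent value, $u_k=d_k/\|d_k\|$ (with $u_0=0$), $r_k=\lambda_k\|d_k\|$, and $\rho_k=\psi_k\|d_{k-1}\|/\|d_k\|$.
- Relative to the optimum: $R_k=\|x^*-x_k\|$, $s_k=u_{k-1}^T(x^*-x_k)$, $p_k=u_k^T(x^*-x_k)$, and $m_k=(f_k-f^*)/\|d_k\|$.
- For an outer loop $\ell$: $\zeta_\ell$ is the incumbent value at its start, $\zeta_\ell-\delta_\ell$ is its target, $\varepsilon_\ell$ is its acceptance tolerance, and $\Delta_\ell=\zeta_\ell-\zeta_{\ell+1}$.

**Algorithm (VTVM)**

*Initialization.* Choose $\varepsilon>0$, $\sigma\in(0,\frac12]$, $\eta\in(0,1]$, positive integers $\bar\tau$ and $\bar\gamma$, and $x_1\in X$. Put $\ell=1$, $\delta_1=\|g_1\|^2/2$ and $\varepsilon_1=\sigma\delta_1$.

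*Step 1 (Inner loop).* Iterate (1)–(2) with $w_k=\zeta_\ell-\delta_\ell$. Declare a success as soon as the incumbent improves to a value of at most $w_k+\varepsilon_\ell$. Otherwise, declare a failure after $\bar\tau$ iterations, or after $\bar\gamma$ consecutive iterations without improvement.

*Step 2 (Target update).* Put

$$\delta_{\ell+1}=\begin{cases}\varepsilon_\ell+\eta\Delta_\ell&\text{after a success,}\\ (\varepsilon_\ell+\delta_\ell-\Delta_\ell)/2&\text{after a failure,}\end{cases}\qquad \varepsilon_{\ell+1}=\max\{\sigma\delta_{\ell+1},\varepsilon\}.\tag{5}$$

Optionally, *restart*: return to the incumbent solution and take $\psi_k=0$ in the next iteration. Increment $\ell$ and go to Step 1.

As in [10], only finitely many restarts are allowed. Taking $\psi_k=0$ without moving the iterate is called a *reset*. We say that VTVM *converges* if $\bar z=\lim z_k$ satisfies $\bar z\le f^*+\varepsilon$. Note that $w_k<z_k$ for all $k$.

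Let $\theta_k\in[0,\pi]$ be the angle between $-g_k$ and $d_{k-1}$. An *angle rule* is a strategy of the form

$$\psi_k=\varphi(\theta_k)\frac{\|g_k\|}{\|d_{k-1}\|}\quad(k\ge2),\qquad \varphi:[0,\pi]\to[0,\infty)\text{ continuous}.\tag{6}$$

It satisfies $\|d_k\|\le(1+\max\varphi)\|g_k\|$. Formula (6) gives $-g_k^Td_k=(1+\varphi(\theta_k)\cos\theta_k)\|g_k\|^2$, so the rule guarantees (4) exactly when

$$\varphi(\theta)\cos\theta\ge-\tfrac12\quad\text{for all }\theta\in[0,\pi].\tag{7}$$

**Remark 1.** ADS is the rule $\varphi\equiv1$, which violates (7). MGT is the rule $\varphi(\theta)=\chi\max\{0,-\cos\theta\}$, which satisfies (7) only for $\chi\le\frac12$. The customary value is $\chi=1.5$.

**Remark 2.** By (1),

$$u_k=\rho_ku_{k-1}-g_k/\|d_k\|,\qquad \rho_k=\|d_k+g_k\|/\|d_k\|.\tag{8}$$

Hence (4) is equivalent to $\rho_k\le1$: the part of $d_k$ inherited from the past is no longer than $d_k$ itself.

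## 3. Convergence analysis

The first two lemmas restate the parts of the analysis in [10] that we need. We include their short proofs.

**Lemma 1.** *For any deflection strategy, the targets of VTVM satisfy $w_k\to\bar z-\varepsilon$.*

**Proof.** For $\ell\ge2$ we have $\varepsilon_\ell=\max\{\sigma\delta_\ell,\varepsilon\}$, and so $0\le\varepsilon_\ell-\varepsilon\le\frac12|\delta_\ell-\varepsilon|$. Both cases of (5) then give

$$|\delta_{\ell+1}-\varepsilon|\le\tfrac34|\delta_\ell-\varepsilon|+\Delta_\ell.\tag{9}$$

Since $\Delta_\ell\to0$, we get $\delta_\ell\to\varepsilon$. □

**Lemma 2.** *Every iteration of (1)–(2) satisfies*

$$p_k\ge\rho_ks_k+m_k,\qquad s_{k+1}\ge p_k-r_k,\qquad R_{k+1}^2\le R_k^2-2r_kp_k+r_k^2.\tag{10}$$

*If $\rho_ks_k\ge0$ and $w_k\ge f^*$, then*

$$p_k\ge r_k,\qquad s_{k+1}\ge0,\qquad R_{k+1}^2\le R_k^2-r_kp_k\le R_k^2-r_k^2.\tag{11}$$

**Proof.** The first inequality in (10) follows from (8) and the subgradient inequality. The other two follow from the nonexpansiveness of $P_X$, which gives $\|x_{k+1}-x_k\|\le r_k$ and $R_{k+1}\le\|x^*-x_k-r_ku_k\|$. If $w_k\ge f^*$, then $r_k\le\beta_km_k\le m_k$, and (11) follows. □

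**Theorem 1.** *Run VTVM with any deflection strategy for which $\|d_k\|\le M$ for all $k$. Suppose that, for all sufficiently large $K$,*

$$\sum_{k\ge K}\frac1{\psi_K\psi_{K+1}\cdots\psi_k}=\infty,\tag{12}$$

*where $1/0=\infty$. Then VTVM converges. Condition (12) holds if (4) holds for all large $k$, and also if there are infinitely many resets.*

**Proof.** Suppose that $\bar z-\varepsilon>f^*$. By Lemma 1, there are $\nu>0$ and an index $K$ beyond the last restart such that (12) holds and $f^*+\nu\le w_k\le f_k-\nu$ for all $k\ge K$. Put $a_k=d_{k-1}^T(x^*-x_k)$. By (10),

$$a_{k+1}\ge\psi_ka_k+(f_k-f^*)-\beta_k(f_k-w_k)\ge\psi_ka_k+\nu\qquad(k\ge K).$$

If $a_k<0$ for all $k\ge K$, then all these $\psi_k$ are positive, and

$$0>\frac{a_{k+1}}{\psi_K\cdots\psi_k}\ge a_K+\nu\sum_{j=K}^k\frac1{\psi_K\cdots\psi_j},$$

contradicting (12). Thus $s_k\ge0$ for some $k\ge K$. From then on, (11) shows that $R_k^2$ decreases by at least $(\underline\beta\nu/M)^2$ at every iteration, which is impossible.

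If (4) holds from iteration $K\ge2$ on, then Remark 2 gives $\psi_K\cdots\psi_k\le\|d_k\|/\|d_{K-1}\|\le M/\|d_{K-1}\|$, and (12) follows. The claim about resets is immediate. □

A series of the type (12), with squared terms, occurs in Dai's analysis of smooth conjugate gradient methods [3]. Keeping the weight of the newest subgradient away from zero, as in [4], amounts to bounding $1+\psi_k+\psi_k\psi_{k-1}+\cdots$, and this implies (12).

We next show that the constant $\frac12$ cannot be relaxed for any angle rule.

**Theorem 2.** *Consider an angle rule that violates (7). Fix the parameters of VTVM, an integer $J\ge0$, and a number $\Lambda>0$. There are a convex function $f$ on $\mathbb R^2$ with three linear pieces, a strip $X$, and a point $x_1\in X$ such that*

$$z_k=f^*+\Lambda\ \text{ for all }k,\qquad f_k\to\infty.$$

*This holds for all choices of $\beta_k\in[\underline\beta,1]$, with or without restarts at the ends of the first $J$ outer loops, provided no later restart is made. For ADS, one can take $X=\mathbb R^2$.*

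**Proof.** By continuity, (7) fails at some $\theta\in(\pi/2,\pi)$. Take unit vectors $u,v\in\mathbb R^2$ at angle $\theta$, and put

$$c=\|v+\varphi(\theta)u\|,\qquad u'=(v+\varphi(\theta)u)/c,\qquad \rho=\varphi(\theta)/c.$$

Then $0<c^2=1+2\varphi(\theta)\cos\theta+\varphi(\theta)^2<\varphi(\theta)^2$, so $\rho>1$. The unit vectors $u$ and $u'$ are linearly independent. We can therefore choose orthonormal coordinates $(y,t)$ in which $u=(b,a)$ and $u'=(-b,a)$, with $a,b>0$. In these coordinates,

$$-v=(A,B),\qquad A=c(\rho+1)b>0,\qquad B=c(\rho-1)a>0.$$

By (6) and reflection in the $t$-axis, for every $L_1>0$,

$$u_{k-1}=(\pm b,a)\ \text{ and }\ g_k=L_1(\pm A,B)\quad\text{imply}\quad d_k=cL_1(\mp b,a).\tag{13}$$

For a constant $L_0>0$, let $t_0=\Lambda/(aL_0)$ and $L_1=2\Lambda/(Bt_0)$, and define

$$f(y,t)=\max\{-L_0(by+at),\ L_1(A|y|+Bt)\},\qquad x_1=(0,-t_0).$$

Choose $L_0$ so large that $a\underline\beta\,2^{-J-1}L_0\ge2t_0$. Put $\underline r=\underline\beta\Lambda/(cL_1)$ and $X=\{|y|\le y_0\}$, where $y_0=\min\{2bt_0/a,\ b\underline r/2\}$.

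If both terms defining $f$ were negative, we would have $t<0$ and $(a/b)|t|<y<(B/A)|t|$. This is impossible because $B/A<a/b$. Thus $f^*=f(0,0)=0$, while $f_1=\Lambda$ and $g_1=-L_0u$. Moreover, $L_1A>L_0b$, so the second term is strictly the larger one whenever $t>0$.

We claim that every iterate, other than a start or restart at $x_1$, satisfies

$$t_k\ge t_0,\qquad y_k=\pm y_0,\qquad u_{k-1}=(\pm b,a),$$

with matching signs. Such an iterate has $f_k\ge2\Lambda$. So, as long as the claim holds, the incumbent is $x_1$, all targets are below $\Lambda$, and every outer loop fails with $\Delta_\ell=0$. In particular, $\delta_{\ell+1}\ge\delta_\ell/2$.

*Case (i): A step from $x_1$.* Here $\ell\le J+1$, so $\delta_\ell\ge2^{-J-1}L_0^2$. The step has direction $(b,a)$ and length at least $\underline\beta\,2^{-J-1}L_0\ge2t_0/a$. After projection, $t\ge t_0$ and $y=y_0$.

*Case (ii): A step from an iterate satisfying the claim.* By (13), $u_k=(\mp b,a)$ and $r_k=\beta_k(f_k-w_k)/(cL_1)\ge\underline r$. Hence $y_{k+1}=\mp y_0$ and $t_{k+1}\ge t_k+a\underline r$.

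This proves the claim. After the last restart only Case (ii) occurs, so $f_k\to\infty$.

Now let $X=\mathbb R^2$, and replace $y_k=\pm y_0$ in the claim by $\pm y_k>0$. In Case (ii) we have $f_k-w_k>L_1A|y_k|$, and so $br_k>\underline\beta(\rho+1)b^2|y_k|$. The sign of $y_k$ therefore still alternates if $\underline\beta(\rho+1)b^2\ge1$. For ADS, $c=2\cos(\theta/2)$, $\rho=1/c$ and $b^2=(2-c)/4$, so this inequality holds for $\theta$ close enough to $\pi$. □

Theorem 1, together with Theorem 2 for $\Lambda>\varepsilon$, gives the characterization.

**Corollary 1.** *For an angle rule and any fixed parameter values, VTVM without restarts converges on every instance of NDO, from every starting point, if and only if (7) holds.*

**Remark 3.** When $J=0$, the proof of Theorem 2 uses nothing about the targets after the first step except that they lie below $f_1$. The iterates diverge even if $w_k=f^*$ for all $k\ge2$. Thus a single low target can be fatal, and no later correction of the targets within this range repairs it.

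## 4. Complexity analysis

In this section, $X=\mathbb R^n$. If $w_k=f^*$ and $\|d_k\|\le M$, then (11) shows that accuracy $\varepsilon$ is reached within $1+(MR_1/(\underline\beta\varepsilon))^2$ iterations. We first show that this order is exact for a class of strategies that contains all the convergent angle rules. The strategies in this class may depend arbitrarily on the history of the run.

**Theorem 3.** *Let $S\ge2$ and $\underline\beta\in(0,1]$. There are constants $G,c_0>0$ with the following property. For every $\varepsilon\in(0,1/(4S^2)]$, there are a convex function on $\mathbb R^2$, a selection of its subgradients bounded in norm by $G$, and a starting point with $R_1\le2$, such that every run of (1)–(2) with $w_k=f^*$ and*

$$-g_k^Td_k\ge\|g_k\|^2/S,\qquad\|d_k\|\le S\|g_k\|\quad\text{for all }k\tag{14}$$

*has $f_k>f^*+\varepsilon$ for all $k\le c_0/\varepsilon^2$.*

**Proof.** By (14), $\|d_k\|\ge\|g_k\|/S$, and so $\rho_k\le1+S$. If $g_k^Td_{k-1}\le0$, then $\|d_k\|^2\ge\|g_k\|^2+\psi_k^2\|d_{k-1}\|^2$, and so

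$$\rho_k\le\bar\rho:=(1-S^{-2})^{1/2}<1.$$

We construct a function that forces most iterations to be of this second kind.

Choose an integer $q\ge1$ with $(1+S)^2\bar\rho^{\,q}\le\frac12$, and put $\alpha=8S^4(q+1)/\underline\beta$. Let $\Phi(\xi)=-\xi$ for $\xi<0$ and $\Phi(\xi)=e^{\alpha\xi}-1$ for $0\le\xi\le2S$, and continue $\Phi$ along its tangent beyond $2S$. Then $\Phi$ is convex, and its right derivative satisfies $1\le|\Phi'|\le\alpha e^{2S\alpha}$. With $\mu=2\varepsilon$, define

$$f(y,t)=\mu\Phi(y/\mu)+\mu|t|,\qquad x_1=(-\mu/\alpha,\,1).$$

Thus $x^*=0$ and $f^*=0$. Write $\xi_k=y_k/\mu$, and select $g_k=(\Phi'(\xi_k),\mu)$ when $t_k>0$. We can take $G=2\alpha e^{2S\alpha}$.

Consider the run for as long as $t_k\ge\frac12$, and write $u_k=(b_k,-\omega_k)$. By (8),

$$0\le\omega_k\le\rho_k\omega_{k-1}+S\mu,\qquad\omega_0=0.\tag{15}$$

In particular, $t_k\le1$. Since $-g_k^Tu_k\ge\|g_k\|/S^2$ and $\mu\le1/(2S^2)$, the number $b_k$ has the sign of $-\Phi'(\xi_k)$, and $|b_k|\ge1/(2S^2)$. Put $Q_k=(\Phi(\xi_k)+t_k)/|\Phi'(\xi_k)|$. From $|\Phi'(\xi_k)|/S\le\|d_k\|\le2S|\Phi'(\xi_k)|$, we obtain

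$$\frac{\underline\beta Q_k}{4S^3}\le|\xi_{k+1}-\xi_k|\le\frac{r_k}{\mu}\le SQ_k.$$

If $0\le\xi_k\le2S$, then $Q_k\le1/\alpha$, so $\xi_k$ decreases by at most $S/\alpha$. If $-S/\alpha\le\xi_k<0$, then $\frac12\le Q_k\le2$, so $qS/\alpha\le\xi_{k+1}\le2S$. It follows that $\xi_k$ remains in $[-S/\alpha,2S]$, that $r_k\le2S\mu$, and that indices with $\xi_k<0$ are at least $q+2$ apart.

When $\xi_{k-1}$ and $\xi_k$ are both nonnegative, we have $g_k^Tu_{k-1}<0$, and hence $\rho_k\le\bar\rho$. Among any $q+2$ consecutive indices, at most two are not of this kind. Therefore a product of $q+2$ consecutive $\rho_k$ is at most $\frac12$, and a shorter such product is at most $(1+S)^2$. Iterating (15) gives

$$\omega_k\le C\mu,\qquad C=2(q+2)S(1+S)^2.$$

Thus $t_k-t_{k+1}=r_k\omega_k\le2SC\mu^2$. For $k\le1/(16SC\varepsilon^2)$, we conclude that $t_k>\frac12$ and $f_k\ge\mu t_k>\varepsilon$. □

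An angle rule satisfying (7) satisfies (14) with $S=\max\{2,1+\max\varphi\}$. MGT with $\chi<1$ also satisfies (14), for a suitable $S$.

We now turn to ADS. Consider $N$ iterations of (1)–(2) with $\beta_k=\beta\in(0,1]$, in which ADS is used except for resets at $J$ of the indices $2,\dots,N$. Assume that

$$f^*\le w_k\le f_k-\varepsilon\qquad(1\le k\le N).\tag{16}$$

Let $R\ge R_1$, and let $G$ bound the norms of the subgradients on the ball of radius $R$ about $x^*$. No bound is needed outside this ball. Put

$$\kappa=GR/\varepsilon,\qquad h_k=f_k-w_k,\qquad V=\sum_{k=2}^N\max\{0,w_{k-1}-w_k\}.$$

Since $s_1=0$, (11) holds throughout, so $s_k\ge0$ and $R_k\le R$. Also, $\|d_k\|\le2\|g_k\|$. Hence

$$\varepsilon\le h_k\le\|g_k\|R\le GR,\qquad r_k\ge\frac{\beta h_k}{2\|g_k\|}\ge\frac{\beta\varepsilon}{2G}.\tag{17}$$

Because $s_k\ge0$ and $-g_k^T(x^*-x_k)>0$, we never have $\theta_k=\pi$. At an ADS iteration, therefore, the angle between $u_{k-1}$ and $u_k$ is $\theta_k/2$, and $\rho_k=\|g_k\|/\|d_k\|\ge\frac12$. Call such an iteration *straight* if $\theta_k<\pi/3$, and *turning* otherwise.

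**Lemma 3.** *If at most $T$ of these $N$ iterations are turning, then*

$$N\le(T+J+1)\Big(1+\frac5\beta\ln\kappa\Big)+\frac{4V}{\beta\varepsilon}.\tag{18}$$

**Proof.** At a straight iteration, convexity and (17) give

$$f_{k-1}-f_k\ge r_{k-1}\|g_k\|\cos\theta_k\ge\frac\beta4\,h_{k-1}\frac{\|g_k\|}{\|g_{k-1}\|}.$$

The left side equals $h_{k-1}-h_k+w_{k-1}-w_k$. Dividing by $h_{k-1}$ and applying $1+\ln x\le x$ twice, we get

$$1+\ln\frac{\|g_k\|}{\|g_{k-1}\|}\le\frac4\beta\left[\ln\frac{h_{k-1}}{h_k}+\frac{\max\{0,w_{k-1}-w_k\}}{\varepsilon}\right].$$

Sum this over a maximal block of consecutive straight iterations. The logarithms telescope, and by (17) both $h_k$ and $\|g_k\|$ vary by a factor of at most $\kappa$. So the length of the block is at most $(5/\beta)\ln\kappa$ plus its share of $4V/(\beta\varepsilon)$. Each block is preceded by an iteration that is not straight, and there are at most $T+J+1$ of these. □

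**Theorem 4.** *Under (16), the bound (18) holds with*

(a) *$T=32\kappa/\beta$, if $n=2$;*

(b) *$T=\dfrac{80\,GR^2\sqrt L}{\beta(1-\beta)\,\varepsilon^{3/2}}$ for any $n$, if $\beta<1$ and $f=\max\{F_1,F_2\}$, where $F_1$ and $F_2$ are convex and have $L$-Lipschitz gradients, $L>0$.*

**Proof.** At a turning iteration, the lines spanned by $u_{k-1}$ and $u_k$ meet at an angle in $[\pi/6,\pi/2)$. By the triangle inequality for angles between lines, every line $\mathcal L$ through the origin satisfies

$$\max\{\operatorname{dist}(u_{k-1},\mathcal L),\operatorname{dist}(u_k,\mathcal L)\}\ge\sin(\pi/12)>\tfrac14.\tag{19}$$

Also, $p_k\ge s_k/2$ by (10).

*Case (a).* Take $\mathcal L$ orthogonal to $x^*-x_k$. The distances in (19) are $s_k/R_k$ and $p_k/R_k$, so $p_k\ge R_k/8$. By (11) and (17),

$$R_{k+1}\le R_k-\frac{r_k}{16}\le R_k-\frac{\beta\varepsilon}{32G}.$$

Since $R_k$ never increases, there are at most $32\kappa/\beta$ turning iterations.

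*Case (b).* Since $0\in\partial f(x^*)$, some convex combination $F$ of $F_1$ and $F_2$ has $\nabla F(x^*)=0$ and $F(x^*)=f^*$. As $F\le f$, we have $\|\nabla F(x_k)\|^2\le2L(f_k-f^*)$. The map $E=\nabla F_1-\nabla F_2$ is $2L$-Lipschitz, and $g_k=\nabla F(x_k)+\alpha_kE(x_k)$ with $|\alpha_k|\le1$.

Put $\Gamma=\sqrt{\varepsilon/L}$, and for each $x$ define a norm by

$$|u|_x=\min_{\alpha\in\mathbb R}\big\{\|u-\alpha E(x)\|+|\alpha|\sqrt{L\varepsilon}\big\}.$$

For a unit vector $u$ we have $|u|_x\le1$, so a minimizing $\alpha$ satisfies $|\alpha|\le1/\sqrt{L\varepsilon}$. This gives the first inequality below. The second follows by taking $\alpha=\alpha_k$ and using $f_k-f^*\ge\varepsilon$:

$$|u_k|_{x_{k+1}}\le|u_k|_{x_k}+\frac{2r_k}{\Gamma},\qquad |g_k|_{x_k}\le\frac{3(f_k-f^*)}{\Gamma}.\tag{20}$$

Let $c=(1-\beta)\Gamma/5$. We claim that $c|u_{k-1}|_{x_k}\le s_k$ and $c|u_k|_{x_k}\le p_k$ for all $k\le N$. The former holds for $k=1$. If it holds for $k$, then (8), (10), (20) and $r_k\le\beta m_k$ give

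$$c|u_k|_{x_k}\le\rho_ks_k+\tfrac35(1-\beta)m_k\le p_k,$$

$$c|u_k|_{x_{k+1}}\le\rho_ks_k+(1-\beta)m_k\le p_k-r_k\le s_{k+1}.$$

This proves the claim by induction.

At a turning iteration, apply (19) to a line $\mathcal L$ containing $E(x_k)$. Since $|u|_{x_k}\ge\operatorname{dist}(u,\mathcal L)$, we get $\max\{s_k,p_k\}\ge c/4$, and so $p_k\ge c/8$. By (11) and (17), $R_k^2$ then decreases by at least $\beta(1-\beta)\varepsilon\Gamma/(80G)$. This gives the stated value of $T$. □

**Remark 4.** Take $w_k=f^*$, or take $w_k=z_k-\varepsilon$, which needs no knowledge of $f^*$. In both cases, (16) holds and $V\le GR$ until accuracy $\varepsilon$ is reached. Thus ADS needs $O(\varepsilon^{-1}\ln(1/\varepsilon))$ iterations in case (a), and $O(\varepsilon^{-3/2}\ln(1/\varepsilon))$ in case (b). Some restriction on dimension or structure is necessary, by the lower bounds in [8].

The targets of VTVM need not satisfy (16). Call an outer loop *wide* if $\delta_\ell>2\varepsilon$. Restarting from the incumbent is a standard device [10,11], and we now show that it suffices to restart after the wide loops.

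**Theorem 5.** *Let the set $\{f\le f_1\}$ lie in the ball of radius $R$ about $x^*$, and let $G$ bound the subgradients on this ball. Run VTVM with ADS, $\beta_k=\beta$ and $\varepsilon\le\sigma\delta_1$, restarting after each wide outer loop and at no other time. Then there are finitely many restarts. In cases (a) and (b) of Theorem 4, we have $z_k\le f^*+2\varepsilon$ within*

$$O\big(\varepsilon^{-1}\ln^2(1/\varepsilon)\big)\quad\text{and}\quad O\big(\varepsilon^{-3/2}\ln^2(1/\varepsilon)\big)$$

*iterations, respectively, as $\varepsilon\to0$. The constants depend only on $G$, $R$, $\beta$, $\bar\tau$ and, in case (b), $L$.*

**Proof.** By induction on (5), $\varepsilon\le\varepsilon_\ell\le\delta_\ell$ for all $\ell$. (In a failure, $\delta_\ell-\Delta_\ell\ge\varepsilon_\ell$.) It follows that $f_k-w_k\ge\varepsilon$ for all $k$. Inequality (9) now holds for $\ell=1$ as well. It shows that the target falls by at most $2\Delta_\ell$ after loop $\ell$, so the decreases of the target sum to at most $2GR$.

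Put $U_\ell=(\delta_\ell-\varepsilon)+(\zeta_\ell-f^*)\ge0$. Then $U_1\le G^2/2+GR$, and (9) gives

$$U_{\ell+1}\le U_\ell-\tfrac14(\delta_\ell-\varepsilon).\tag{21}$$

Hence the number $W$ of wide loops is at most $4U_1/\varepsilon$.

Let $z_N>f^*+2\varepsilon$, and consider the first $N$ iterations. Call an outer loop among them *low* if its target is below $f^*$. For a low loop, $\delta_\ell>\zeta_\ell-f^*>2\varepsilon$. Such a loop is wide, and it has $U_\ell>2\varepsilon$ and $\delta_\ell-\varepsilon\ge U_\ell/3$. By (21), $U_{\ell+1}\le\frac{11}{12}U_\ell$. So the number $H$ of low loops is at most $1+12\ln(U_1/\varepsilon)$.

At each restart, delete the iterations performed since the most recent improvement, start or restart. We claim that there are at most $2\bar\tau$ of them. Let $\ell$ be the wide loop that has just ended. If $\ell=1$ or loop $\ell-1$ was wide, then loop $\ell$ began with a start or restart. Otherwise $\delta_{\ell-1}\le2\varepsilon<\delta_\ell$, and (9) forces an improvement in loop $\ell-1$. This proves the claim. The deleted iterations begin at the point to which the method returns, so in the remaining sequence the restart acts as a reset.

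Next, delete all remaining iterations of the low loops. Since each low loop ends with a restart, what is left consists of at most $H+1$ runs of ADS with resets. Each run starts at an incumbent solution with direction $-g_k$, and each satisfies (16). Together they contain at most $W$ resets, and their values of $V$ sum to at most $2GR$. By Theorem 4,

$$N\le\bar\tau(2W+H)+\big[(H+1)(T+1)+W\big]\Big(1+\frac5\beta\ln\kappa\Big)+\frac{8\kappa}\beta.$$

Substituting the bounds on $W$, $H$ and $T$ completes the proof. □

## 5. A numerical example

The divergence in Theorem 2 can be checked by hand on the unconstrained problem

$$f(y,t)=\max\{-4y-5t,\ 236|y|+115t\},\qquad x_1=(0,-1),$$

for which $f^*=0$. We use ADS without restarts, holding $\beta_k$ at the recommended initial value $0.95$ and taking the other parameters from Remark 1 of [10], including $\varepsilon=0.1$. The first target is $5-41/2=-15.5$. Since $236^2+115^2=41^3$, the second direction is $d_2=-(236,115)+41(4,5)=(-72,90)$. Table 1 shows the first five iterates.

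**Table 1.** VTVM with ADS and no restarts (rounded values)

| $k$ | $x_k$ | $f_k$ | $d_k$ |
|---|---|---|---|
| 1 | $(0,\,-1)$ | 5.0 | $(4,\,5)$ |
| 2 | $(1.900,\,1.375)$ | 606.5 | $(-72,\,90)$ |
| 3 | $(-1.303,\,5.379)$ | 926.0 | $(72,\,90)$ |
| 4 | $(3.545,\,11.438)$ | 2152.0 | $(-72,\,90)$ |
| 5 | $(-7.616,\,25.389)$ | 4717.1 | $(72,\,90)$ |

For $k\ge2$ we have $115t_k>5>w_k$, so the step changes $y$ by more than

$$\frac{0.95\cdot72\cdot236}{72^2+90^2}\,|y_k|>1.2\,|y_k|.$$

The iterates therefore cross the valley $y=0$ at every step and climb it forever, while the incumbent value stays at $5$. The optional restarts of [10] interrupt such a climb, but Theorem 2 shows that confining them to a preassigned initial phase does not suffice in general. Infinitely many resets restore convergence by Theorem 1, and the restarts of Theorem 5 give accuracy $2\varepsilon$ at the faster rate.

Theorems 4 and 5 do not cover constrained problems. We also leave open whether their logarithmic factors, or the exponent $3/2$, can be reduced.
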